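# How Many Constraints Does Conflict-Based Search Need in Continuous Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search with Continuous Time (CCBS) plans for circular agents by branching on pairs of single-agent constraints. Its original constraints are flawed, and repairs have been proposed. We ask how many nodes any such repair needs to prove a lower bound on the sum of costs. We fix the size of the instance and consider bounds that remain true when the agents' radius is reduced by $\varepsilon$.

Suppose each constraint removes only plans that collide with the other agent's current plan, as shifting constraints do. Then the worst-case size of the best constraint tree is $2^{\Theta(1/\varepsilon)}$. The lower bound holds on solvable instances with four agents and ten vertices, and is doubly exponential in the input length. If every geometric overlap in the map has depth at least $w$, for small $w\ge\varepsilon$, the answer is $(2w/\varepsilon)^{\Theta(1/w)}$.

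Allowing splits on routes and departure times reduces the size to $1/\varepsilon$ times a polylogarithmic factor, for any fixed number of agents. This is nearly optimal. Binary branching on single-agent constraints needs $\Omega(1/\varepsilon)$ nodes, even on a $2\times3$ grid, if each step reasons about only a proper subset of the agents.

## 1 Introduction

Multi-Agent Path Finding (MAPF) asks for collision-free plans that bring a team of agents to their goals. Conflict-Based Search (CBS) [16] solves it optimally by planning for each agent separately. When two plans collide, it branches on which agent must give way. CCBS [1] carries this idea over to $\mathrm{MAPF}_R$, where agents have a radius and may wait for any real duration.

Li, Chen, Vered and Harabor [12] showed that the constraints of CCBS either discard solutions or fail to make progress. They introduced *shifting constraints*, which are sound, and showed that these can produce a Zeno sequence of ever smaller steps. They concluded that a repair must raise the lower bound to any given value with finitely many constraints. Combrink, Roselli and Fabian [5] then chose the shift differently and obtained OC-CBS, for which they prove termination on solvable instances in a finite-precision model. An anytime extension followed [6].

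In this work we ask the quantitative question: **how many constraints does it take to raise the lower bound, if we may design them as we like?** We measure the bound by its *margin* $\varepsilon$, an amount by which the radius can shrink without making the bound false. The table gives the worst-case size of the best tree, for instances of fixed size and small $\varepsilon$ and $w$. The branching models are defined in Section 3.

| Branching | Lower bound | Upper bound |
|---|---|---|
| Conflict-driven | $2^{\Omega(1/\varepsilon)}$ | $2^{O(1/\varepsilon)}$ |
| Conflict-driven, overlap depth $w\ge\varepsilon$ | $(2w/\varepsilon)^{\Omega(1/w)}$ | $(2w/\varepsilon)^{O(1/w)}$ |
| Local, including disjoint splitting | $\Omega(1/\varepsilon)$ | $\varepsilon^{-1}\,\mathrm{polylog}(1/\varepsilon)$ |

Both interpretations of CCBS in [12], shifting constraints and OC-CBS are conflict-driven. The lower bound is large at ordinary precision. On one ten-vertex instance, where two vertices overlap by $0.0014$ radii, every conflict-driven rule needs at least $2^{100}$ nodes.

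We know of no earlier bounds of this kind in continuous time. In discrete time, Gordon, Filmus and Salzman [8] give upper bounds on the tree, with and without positive constraints. J. Li et al. [15] exhibit exponential trees for standard CBS and remove them with stronger pairs of constraints. In our first example no stronger conflict-driven pair can help. Our second example rests on the slow convergence of bound propagation around a cycle, which is well known in constraint programming [4]. We show that branching cannot avoid it, and that a suitable tree is never much worse.

## 2 MAPF$_R$ Problem Definition

We use the model of [1, 12]. An undirected graph $G=(V,E)$ is drawn in the plane with straight edges. Agents $a_1,\dots,a_k$ are discs of radius $r$ that move along edges at unit speed and wait only at vertices. Their starts are at least $2r$ apart. Lengths are scaled so that $r\le1$.

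A **plan** consists of a *route*, which is a walk from start to goal, and a departure time $x_p\ge0$ for each move $p$. These satisfy $x_{p+1}\ge x_p+d_p$, where $d_p$ is the length of move $p$. The cost of a plan is its final arrival time, after which the agent stays at its goal.

Two plans **collide at radius $\rho$** if the centres are at some time less than $2\rho$ apart. The radius is $r$ unless stated otherwise. We write $\mathrm{OPT}(\rho)$ for the least sum of costs of a collision-free joint plan at radius $\rho$.

**Definition 1 (Margin).** A bound $C$ has *margin* $\varepsilon\in(0,r)$ if $\mathrm{OPT}(r-\varepsilon)\ge C$.

**Definition 2 (Overlap depth).** An instance has *overlap depth* $w$ if, for every edge $e$ and every edge or vertex $f$, the distance between $e$ and $f$ is either at least $2r$ or at most $2r-w$.

The second definition quantifies the vertex and edge overlapping identified in [12]. Constants in $O(\cdot)$ depend only on $k$, $|V|$, $C$ and a lower bound on edge lengths.

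## 3 Background

### 3.1 CBS with Continuous Time

We place no restriction on how constraints are expressed. A node of the Constraint Tree (CT) is a tuple $(B_1,\dots,B_k)$, where $B_i$ is any set of plans for $a_i$. The root allows all plans. The value $g$ of a node is the sum over $i$ of the infimum of the costs in $B_i$, and is infinite if some $B_i$ is empty. The **current plan** $\pi_i$ is a cheapest plan in $B_i$, with ties broken arbitrarily.

A branching creates two children by shrinking these sets. A CT **certifies** $C$ if it is finite and every leaf has $g\ge C$. When $C\le\mathrm{OPT}(r)$, a best-first search on $g$ cannot stop before it has built such a tree.

A **sound pair** consists of sets $F_i\subseteq B_i$ and $F_j\subseteq B_j$ such that every plan in $F_i$ collides with every plan in $F_j$. One child removes $F_i$ and the other removes $F_j$. This is the notion of mutually disjunctive constraints in [15] and of bicliques in [17]. A **split** partitions one set $B_i$ between the two children.

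### 3.2 Two Models of Branching

**Definition 3 (Conflict-driven branching).** The branching selects two colliding current plans $\pi_i$ and $\pi_j$. One child removes only plans of $a_i$ that collide with $\pi_j$. The other removes only plans of $a_j$ that collide with $\pi_i$.

Every sound pair that removes both current plans is conflict-driven. The definition covers motion constraints, shifting constraints with any shift, the rule of OC-CBS, and bicliques through the current conflict. It also covers the unsound vertex range constraint on the collision interval [12].

**Definition 4 (Local branching).** For some agent $a_j$, both children leave $B_j$ unchanged, and every collision-free choice of plans for the other $k-1$ agents that is allowed by the parent is allowed by some child.

For $k\ge3$, all splits and sound pairs are local, and so is disjoint splitting on a pair of agents [2, 13]. A local branching may ignore the current plans and use unlimited reasoning about $k-1$ agents.

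### 3.3 Collisions as Clauses

Our upper bounds describe collisions by difference constraints. A *literal* is an inequality $x_p\ge x_q+c$, and its *deficit* is $x_q+c-x_p$. A *clause* is a disjunction of literals. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix a route for each agent. For each radius $\rho\le r$ there is a set $\Phi_\rho$ of clauses, at most one for each pair of a move and another agent's move or stay, with these properties.*

1. *A joint plan is collision-free at radius $\rho$ exactly when it satisfies $\Phi_\rho$.*
2. *Each clause concerns two agents, who collide if it is violated. It has at most two literals, each with one variable from each agent. If it has two, they share a variable and their left-hand variables belong to different agents.*
3. *Each clause of $\Phi_{r-\varepsilon}$ has a counterpart in $\Phi_r$, obtained by increasing each constant by at least $2\varepsilon$.*
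4. *If the overlap depth is $w$, the deficits of a two-literal clause of $\Phi_r$ sum to at least $2w$ at every joint plan.*

## 4 Model 1: Conflict-Driven Branching

### 4.1 Construction of the Counter Example

In our example two agents must pass a pair of slightly overlapping vertices one after the other. Either order can be arranged by a tiny delay. Each order, however, is ruled out by a different third agent, so the two agents alone cannot detect the problem.

Let $r=1$ and $0<\zeta\le\theta\le1/8$. Define

$$h=1-\frac{7\theta}{50},\qquad \kappa=\frac{\theta-\zeta}{2},\qquad \lambda=\frac{25}{18}\Big(h+\frac52+\kappa\Big),\qquad \xi=\frac{24\lambda}{25},$$

and let $\mathbf u=(\frac{24}{25},\frac7{25})$, $\bar{\mathbf u}=(\frac{24}{25},-\frac7{25})$ and $P=(0,-h)$. The graph of the instance $I(\theta,\zeta)$ consists of four paths, and each agent travels from one end of its path to the other:

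- $a_1$: $P-9\mathbf u\ \to\ P\ \to\ P+9\bar{\mathbf u}$
- $a_2$: $(-\xi,-9)\ \to\ (-\xi,9)$
- $a_3$: $-P+9\mathbf u\ \to\ -P\ \to\ -P-9\bar{\mathbf u}$
- $a_4$: $(\xi,9)\ \to\ (\xi,-9)$

The paths of $a_1$ and $a_3$ form a Λ and a V whose tips $\pm P$ nearly touch. The two vertical edges cross both of them. Every path has length 18, so the root has $g=72$.

A plan is *direct* if it never turns back. Every other plan costs at least 36. The *delay* on an edge is the total time waited before starting it. For $i=1,3$ let $\alpha_i\le\beta_i$ be the two delays, and for $i=2,4$ let $\delta_i$ be the single delay. A direct plan is *standard* if it waits only at the start.

Read indices modulo 4, and let $s_i$ be the time by which $a_{i+1}$ follows $a_i$ through the point where their paths cross. Let $\gamma=\max(0,\alpha_1-\beta_3,\alpha_3-\beta_1)$ be the time gap between the stays of $a_1$ and $a_3$ at their tips. Appendix B proves the following.

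**Lemma 2.** *The instance has overlap depth $7\theta/25$. For direct plans,*

$$s_1=\tfrac52+\kappa+\delta_2-\alpha_1,\qquad s_2=\tfrac52+\kappa+\beta_3-\delta_2,$$
$$s_3=\tfrac52+\kappa+\delta_4-\alpha_3,\qquad s_4=\tfrac52+\kappa+\beta_1-\delta_4,$$

*and:*

1. *$a_i$ and $a_{i+1}$ collide at radius $\rho\le1$ exactly when $|s_i|<5\rho/2$.*
2. *$a_2$ and $a_4$ never collide.*
3. *If $\gamma\ge\theta$, then $a_1$ and $a_3$ do not collide. If $\gamma<\theta$, they come within distance $2-7(\theta-\gamma)/25$.*

**Lemma 3.** *The instance has a solution of cost below 78, and the bound 76 has margin $\zeta/13$.*

*Proof.* By Lemma 2, the standard plans with delays $0,0,\theta,5+\kappa$ are collision-free. Their cost is $77+\theta+\kappa<78$.

Let $\eta=\zeta/13$, and suppose a joint plan of cost below 76 is collision-free at radius $1-\eta$. Its plans are direct and all delays are below 4, so every $s_i>-3/2$. Hence every $s_i\ge\frac52(1-\eta)$. Adding these inequalities for $i=1,2$, and then for $i=3,4$, gives

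$$\max(\alpha_1-\beta_3,\ \alpha_3-\beta_1)\le2\kappa+5\eta=\theta-8\eta .$$

So $a_1$ and $a_3$ come within distance $2-56\eta/25<2(1-\eta)$, a contradiction. ∎

### 4.2 Exponential Growth of the Constraint Tree

**Theorem 1.** *Every conflict-driven CT that certifies 76 on $I(\theta,\zeta)$ has at least $(2\theta/\zeta)^{\lfloor1/(8\theta)\rfloor}$ leaves. If $\zeta=\theta$, it has at least $2^{1/(2\theta)}$ leaves.*

*Proof.* Let $(o_1,o_2,o_3,o_4)=(2\kappa,\kappa,0,\kappa)$. Say that a node has *level* $t$ if each $B_i$ contains all standard plans with delay at least $t+o_i$. The root has level 0, and a node of level $t$ also has every larger level.

Consider a node of level $t\le1/2$. It has $g\le72+4t+4\kappa<76$, so it is not a leaf. The current plan $\pi_i$ costs at most $18+t+o_i$, so it is direct and its delays are at most $t+o_i$. By Lemma 2, the branching is of one of two kinds.

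*A conflict between $a_i$ and $a_{i+1}$.* Take a standard plan of $a_{i+1}$ with delay at least $t+o_{i+1}$. Against $\pi_i$ it has

$$s_i\ge\tfrac52+\kappa+o_{i+1}-o_i\ge\tfrac52 .$$

It therefore does not collide with $\pi_i$ and cannot be removed. The child that constrains $a_{i+1}$ still has level $t$.

*A conflict between $a_1$ and $a_3$.* A standard plan of $a_1$ with delay at least $t+\theta=t+\zeta+o_1$ has $\gamma\ge\theta$ against $\pi_3$. So the child that constrains $a_1$ has level $t+\zeta$. A standard plan of $a_3$ with delay at least $t+o_1+\theta$ has $\gamma\ge\theta$ against $\pi_1$. So the other child has level $t+2\theta-\zeta$.

At branchings of the first kind, follow the child of level $t$. The tree is finite, so we reach a branching of the second kind. Thus every node of level $t\le1/2$ has two disjoint subtrees below it, rooted at levels $t+\zeta$ and $t+2\theta-\zeta$. Call these the small step and the large step.

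Let $m_1=\lfloor1/(4\zeta)\rfloor$ and $m_2=\lfloor1/(8\theta)\rfloor\ge1$. Any sequence of $m_1$ small and $m_2$ large steps stays at level at most $1/2$, and different sequences end in disjoint subtrees. The number of leaves is therefore at least

$$\binom{m_1+m_2}{m_2}\ge\Big(\frac{m_1+m_2}{m_2}\Big)^{m_2}\ge\Big(\frac{2\theta}{\zeta}\Big)^{m_2}.$$

If $\zeta=\theta$, both steps equal $\theta$, and every sequence of $\lfloor1/(2\theta)\rfloor+1$ steps can be followed. ∎

Taking $\zeta=13\varepsilon$ and $\theta=13w$ gives the first two lower bounds in the table, for $\varepsilon\le w\le1/104$. Taking $\zeta=\theta=1/200$ gives the $2^{100}$ example. With $\zeta=\theta=2^{-n}$, the coordinates are rationals of $O(n)$ bits and the tree has at least $2^{2^{n-1}}$ leaves.

The two steps always sum to $2\theta$, the width of the collision window. This mirrors the identity in [12] that a shifting pair divides the collision interval between its two constraints. The count itself follows the two-gain model of branching studied in [11].

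The proof allows any conflict selection and any choice among cheapest plans, so conflict prioritisation and bypassing do not help. Neither do the usual heuristics.

**Corollary 1.** *Theorem 1 remains true if $g$ is replaced by the minimum of $\sum_i c_i$ subject to the following constraints: for every proper subset $A$ of the agents, $\sum_{i\in A}c_i$ is at least the optimal cost of $A$ within the node.*

This estimate dominates pairwise heuristics such as that of [14].

*Proof.* At level $t$, any three agents have allowed, collision-free standard plans with delays at most $t+2\theta$:

- Without $a_1$ or without $a_3$, use the delays $t+o_i$.
- Without $a_2$, use these delays but raise that of $a_1$ to $t+\theta$.
- Without $a_4$, use these delays but raise that of $a_3$ to $t+2\kappa+\theta$.

Hence $c_i=18+t+2\theta$ is feasible. For $t\le1/2$ the estimate is at most 75, so the node is still not a leaf. ∎

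### 4.3 Matching Upper Bounds

Ordinary motion and vertex range constraints already attain the first bound, provided they have a fixed width.

**Theorem 2.** *If $C$ has margin $\varepsilon$, it is certified by a conflict-driven CT of size $2^{O(1/\varepsilon)}$ whose branchings are sound pairs of motion and vertex range constraints.*

*Proof.* At a node with $g<C$, two current plans are less than $2r-2\varepsilon$ apart at some time $t\in[0,C)$. Constrain each of the two agents as follows:

- If at time $t$ it is on a move started at $\tau$, forbid starting that move in $(\tau-\varepsilon,\tau+\varepsilon)$.
- Otherwise, forbid occupying its vertex in $(t-\varepsilon,t+\varepsilon)$.

A plan that violates its constraint is, at time $t$, within $\varepsilon$ of that agent's current position. So the pair is sound, and it removes both current plans. The forbidden intervals are open, so every nonempty set of allowed plans has a cheapest member.

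Along a branch, the intervals imposed on one agent for one directed edge or vertex have centres in $[0,C)$ that are at least $\varepsilon$ apart. The depth is therefore at most $k(|V|+2|E|)(C/\varepsilon+1)$. ∎

**Theorem 3.** *If $C$ has margin $\varepsilon$ and the overlap depth is $w\ge\varepsilon$, then $C$ is certified by a conflict-driven CT of sound pairs with $(2w/\varepsilon)^{O(1/w)}$ nodes.*

*Proof.* There are $O(1)$ routes of length below $C$. For each agent and each such route, a node either forbids the route or stores an earliest schedule $\ell$ and allows the plans with $x\ge\ell$. Longer routes are unconstrained. When $g<C$, we take the current plans to be earliest schedules.

These plans violate a clause of $\Phi_{r-\varepsilon}$. In its counterpart in $\Phi_r$, every deficit exceeds $2\varepsilon$. Define a forbidden set for each of the clause's two agents:

- If the agent owns the left-hand variable of a literal $x_p\ge x_q+c$, take its allowed plans on the current route with $x_p<\ell_q+c$.
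- Otherwise, take all its allowed plans on the current route.

Allowed plans satisfy $x_q\ge\ell_q$, so any two plans from these sets violate the clause. The pair is therefore sound, and it contains the current plans.

Each child either forbids a route or raises some $\ell_p$ by a deficit, moving later departures as needed. By Lemma 1(4), at least one child forbids a route or raises a departure by at least $w$. Mark one such child.

A departure is selected for raising only while it is below $C$. So, for some constant $K$, every branch has at most $n_1=K/\varepsilon$ steps, of which at most $n_2=K/w$ are marked. A leaf is determined by the positions of its marked steps. The number of leaves is thus at most

$$\sum_{m\le n_2}\binom{\lfloor n_1\rfloor}{m}\le\Big(\frac{e\,n_1}{n_2}\Big)^{n_2}=\Big(\frac{e\,w}{\varepsilon}\Big)^{K/w}.\qquad∎$$

For fixed $w$ this is polynomial in $1/\varepsilon$. Exponential growth in $1/\varepsilon$ thus requires maps with shallow overlaps.

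## 5 Model 2: Local Branching

### 5.1 A Counter Example on a Grid

Let $k\ge4$. Take a regular polygon $v_1,\dots,v_k$ with unit sides, and add two vertices that complete a unit square on the outside of $v_1v_k$. Agent $a_i$ starts at $v_i$ and has goal $v_{i-1}$, with indices modulo $k$. The radius is

$$r=\tfrac12(1+\zeta)\cos(\pi/k),$$

where $\zeta>0$ is small enough that $r\le1/2$. For $k=4$ this is the 4-connected $2\times3$ grid with $r=(1+\zeta)\sqrt2/4$.

The instance is solvable. Every vertex is at distance at least 1 from every edge not incident to it, so agents can safely move one at a time. First $a_1$ steps outside, then $a_2,\dots,a_k$ advance in turn, and finally $a_1$ walks around the square.

**Lemma 4.** *If each agent uses its single direct edge, departing at time $x_i$, then $a_i$ and $a_{i-1}$ collide exactly when $x_i<x_{i-1}+\zeta$. No other pairs collide. The bound $k+2$ has margin $\zeta/3$.*

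*Proof.* Non-adjacent sides are at least $1\ge2r$ apart. Let $\sigma$ and $\sigma'$ be the distances of $a_i$ and $a_{i-1}$ from $v_{i-1}$. The distance between the agents is at least $\max(\sigma,\sigma')$. It is also at least $(\sigma+\sigma')\cos(\pi/k)$, with equality when $\sigma=\sigma'$.

Put $z=x_i-x_{i-1}$. At all times, either $\max(\sigma,\sigma')=1$ or $\sigma+\sigma'\ge1+z$. So there is no collision if $z\ge\zeta$. If $z<\zeta$, then at time $(x_i+x_{i-1}+1)/2$ we have $\sigma=\sigma'=\max(0,(1+z)/2)$, which is a collision.

The inequalities $x_i\ge x_{i-1}+\zeta$ cannot all hold, and any other route has length at least 3. So the optimum is at least $k+2$ for every radius above $\frac12\cos(\pi/k)$. The radius $r-\zeta/3$ is in this range. ∎

**Theorem 4.** *On this instance, every CT of local branchings that certifies $k+2$ has at least*

$$\frac{2}{k(k-1)^2(k-2)\,\zeta}$$

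*branchings. For the grid this is $1/(36\zeta)$.*

*Proof.* We use a variant of the fooling-set argument [10]. Let $\Pi_t$ be the joint plan in which every agent takes its direct edge at time $t$. Consider the multiples $t$ of $\zeta$ in $[0,2/k)$, of which there are at least $2/(k\zeta)$. Each $\Pi_t$ costs less than $k+2$, so no leaf allows it. Some branching must therefore *discard* it, meaning that the parent allows it and neither child does.

Fix a branching, and let $a_j$ be the agent in Definition 4. If $\Pi_t$ is discarded, each child forbids the time-$t$ plan of some agent other than $a_j$. Record one such agent for each child. There are $(k-1)^2$ possible records.

Suppose that $k-1$ discarded times $t_1<\dots<t_{k-1}$ have the same record. Let $a_{j+m}$ depart at $t_m$, for $m=1,\dots,k-1$. The parent allows these plans, and they are collision-free by Lemma 4. But each child forbids the plan of its recorded agent, which contradicts locality.

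So a branching discards at most $(k-2)(k-1)^2$ of the plans $\Pi_t$, and the bound follows. ∎

The proof only follows each $\Pi_t$ until it is discarded. It therefore also applies when duplicate nodes are merged into an acyclic search graph.

### 5.2 A Near-Linear Constraint Tree

Dividing every departure time into intervals of length $\varepsilon$ would give about $\varepsilon^{-M}$ nodes for $M$ moves. We show that the exponent can be reduced to 1. The idea is to keep refining a group of departure times only while undecided literals tie the whole group together, since such a group has only one degree of freedom.

**Theorem 5.** *Let $C$ have margin $\varepsilon$, and let $M$ be the largest number of moves in a joint plan of cost below $C$. Then $C$ is certified by a CT with $O(\varepsilon^{-1}\log^M(2/\varepsilon))$ nodes that uses only sound pairs, splits on routes, and splits on a single departure time.*

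*Proof.* **Removing the objective.** After $O(1)$ splits, every node either has $g\ge C$ or fixes routes of total length below $C$. For fixed routes, let $\Psi_0$ consist of $\Phi_{r-\varepsilon}$ and the one-literal clauses $x_{p+1}\ge x_p+d_p$.

Choose one literal from each clause of $\Psi_0$. If the chosen system has a nonnegative solution, it has a least one, because difference constraints are closed under componentwise minima and limits [7]. This least solution is collision-free at radius $r-\varepsilon$, so it costs at least $C$.

Split every variable $x_p$ at $C$ and at its value in each of these $O(1)$ least solutions. A split at $t$ separates $x_p<t$ from $x_p\ge t$. If a resulting box contains a point satisfying $\Psi_0$, the whole box lies above one of the least solutions, so $g\ge C$. A box in which some variable is at least $C$ also has $g\ge C$. It remains to handle $O(1)$ boxes in which all variables lie in $[0,C)$ and no point satisfies $\Psi_0$.

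**Tasks.** Divide $[0,C)$ into $2^n$ equal half-open intervals, called the stage-$n$ intervals. Let $H=\max(0,\lceil\log_2(C/\varepsilon)\rceil)$. A *task* at stage $n$ consists of a box $Q$, a set $S$ of variables and a set $\Psi\subseteq\Psi_0$, such that:

- the range of each variable in $S$ lies in one stage-$n$ interval;
- each literal of $\Psi$ either is false throughout $Q$ or has both variables in $S$;
- every point of $Q$ violates some clause of $\Psi$.

Each remaining box is a task at stage 0, with all variables and $\Psi=\Psi_0$.

**Closing a task.** Suppose that $S=\emptyset$ or $n=H$. If $Q$ contains no joint plan, then $g=\infty$. Otherwise some joint plan in $Q$ violates a clause of $\Psi$, which must belong to $\Phi_{r-\varepsilon}$.

Each literal of this clause either is false throughout $Q$ or has a deficit that varies by at most $2\varepsilon$ on $Q$. By Lemma 1(3), the counterpart in $\Phi_r$ is violated throughout $Q$. For the clause's two agents, $(B_i,B_j)$ is then a sound pair, and both children have $g=\infty$.

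**Refining a task.** Otherwise, split each variable of $S$ at the midpoint of its stage-$n$ interval. In each nonempty piece $Q'$, delete the clauses that have a literal true throughout $Q'$. Call a literal *undecided* if it takes both truth values on $Q'$.

If a remaining clause has no undecided literal, that clause alone forms a task on $Q'$ with $S=\emptyset$. If there is no such clause, consider the graph on $S$ whose edges are the undecided literals of the remaining clauses. The literals of a clause share a variable, so each clause belongs to one connected component.

The clauses of some component cannot be satisfied together on $Q'$. Otherwise, since $Q'$ is a product, we could combine the components' assignments into a point satisfying $\Psi$. This component and its clauses form the task on $Q'$ at stage $n+1$.

**Counting.** Fix a task at stage $n$ with $S\ne\emptyset$, and consider its descendants at stage $n'>n$ that still have the same set $S$. Each is determined by the stage-$n'$ intervals of the variables in $S$, and its undecided literals contain a spanning tree of $S$.

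There are $O(1)$ choices of spanning tree and $2^{n'-n}$ choices of interval for one variable. An undecided literal holds with equality somewhere in the box, so the interval of one of its variables leaves at most two choices for the other. There are therefore $O(2^{n'-n})$ such descendants.

Let $T_s(n)$ be the largest subtree size for a stage-$n$ task with $|S|\le s$, and put $T_s(H+1)=0$. Each task uses $O(1)$ nodes and creates $O(1)$ further tasks. Hence $T_0(n)=O(1)$ and

$$T_s(n)\le O(1)\sum_{n'=n}^{H}2^{\,n'-n}\big(1+T_{s-1}(n'+1)\big).$$

Induction on $s$ gives $T_s(n)=O(2^{H-n}(H+1)^s)$. Taking $s=M$ and $n=0$ proves the theorem. ∎

On $I(\theta,\theta)$ we have $M=6$. Adding splits thus reduces the tree from at least $2^{1/(2\theta)}$ nodes to $O(\theta^{-1}\log^6(1/\theta))$.

## 6 Discussion

### 6.1 Constraints on Two Agents

The dependence on $\varepsilon$ disappears if a constraint may relate two agents' departure times. Fix the routes, compute the least solution of the literals imposed so far, and branch on the literals of a violated clause of $\Phi_r$. No clause is used twice on a branch, so $O(1)$ nodes suffice.

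This is the classical disjunctive-graph branching of scheduling [3], and real-arithmetic encodings of $\mathrm{MAPF}_R$ can express such constraints [9]. Our examples are therefore easy problems. The lower bounds measure the price of restricting each agent separately, which is what lets CBS use a single-agent planner.

### 6.2 Numerical Issues

A validator with tolerance $\varepsilon$ accepts plans that are collision-free at radius $r-\varepsilon$. The margin thus describes what an optimal solver must still prove when it uses such a validator. A shared validator, as proposed in [12], makes solvers agree on feasibility, but its tolerance also governs their worst-case work.

The grid example lies just above the radius $\sqrt2/4$ used in the experiments of [1]. The nearest double-precision number exceeds $\sqrt2/4$ by a relative error of about $6.8\times10^{-17}$. If this number is treated as the exact radius, Theorem 4 forces more than $4\times10^{14}$ local branchings on six vertices.

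Averaging does not remove the effect. If $\zeta$ is uniform on $(0,1/8]$, the expected tree size on the grid is infinite for every local rule. If $\theta$ is uniform on $(0,1/8]$, even the expected logarithm of the tree size on $I(\theta,\theta)$ is infinite for every conflict-driven rule.

### 6.3 Scope of the Bounds

The upper bounds require a positive margin, and their constants grow quickly with the size of the instance. Theorem 5 shows that a small tree exists, but its construction is not intended as a practical solver. Theorem 1 concerns trees and does not cover pruning by comparison with other nodes. We do not know whether the logarithmic factor in Theorem 5 is necessary.

## 7 Conclusion

We studied how many constraints continuous-time CBS needs to prove a cost bound with margin $\varepsilon$ on an instance of fixed size. For conflict-driven rules the worst case is $2^{\Theta(1/\varepsilon)}$, and the depth of the map's overlaps governs the transition to polynomial growth. Splitting on departure times brings this down to nearly linear in $1/\varepsilon$, and no local rule can go below linear. Avoiding the dependence on precision altogether requires constraints that relate different agents, or reasoning that considers a whole cycle of agents at once.

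## Appendix A: Computing Collision Clauses

We prove Lemma 1. Extend each plan to negative times by keeping the agent at its start. Its position is then a 1-Lipschitz function of time. Moves and stays are taken to be closed time intervals.

If two plans collide, they do so at a time when at least one agent is on a move. Indeed, if both are stationary, go back to the latest arrival of either agent. Such an arrival exists because the starts do not overlap. So there are two cases.

**Two moves.** Let moves $p$ and $q$ traverse $e(\sigma)$ and $f(\sigma')$, parametrised by arc length. Define

$$D(z)=\min_{\sigma,\sigma'}\big(\|e(\sigma)-f(\sigma')\|+|z+\sigma-\sigma'|\big).$$

If the agents collide during these moves, then $D(x_p-x_q)<2\rho$. Conversely, if this inequality holds with minimiser $(\sigma,\sigma')$, the Lipschitz property gives a collision at time $x_p+\sigma$. When $\{z:D(z)<2\rho\}$ is a nonempty interval $(a,b)$, we add the clause

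$$x_p\ge x_q+b\quad\text{or}\quad x_q\ge x_p-a .$$

**A move and a stay.** Let the other agent occupy $v$ from $t_{\rm in}=x_q+d_q$ to $t_{\rm out}=x_{q+1}$. Define

$$D(z)=\min_\sigma\big(\|e(\sigma)-v\|+|z-\sigma|\big).$$

At time $x_p+z$, the mover's distance from $v$ is at most $D(z)$, with equality during the move. When $\{z:D(z)<2\rho\}$ is a nonempty interval $(a,b)$, we require the stay to avoid $(x_p+a,x_p+b)$. This is the clause

$$t_{\rm in}\ge x_p+b\quad\text{or}\quad x_p\ge t_{\rm out}-a .$$

The first literal is omitted for the initial stay, and the second for the final stay.

In both cases $D$ is convex, 1-Lipschitz and tends to infinity in both directions. Its sublevel sets are therefore bounded intervals, and parts 1 and 2 follow.

Raising the threshold from $2r-2\varepsilon$ to $2r$ moves each endpoint outward by at least $2\varepsilon$, which gives part 3.

The minimum of $D$ is the distance between the two graph elements. With overlap depth $w$, a nonempty interval at radius $r$ thus has $b-a\ge2w$. The deficits sum to $b-a$ in the first case and to $b-a+t_{\rm out}-t_{\rm in}$ in the second. This gives part 4. ∎

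## Appendix B: Geometry of the Counter Example

We prove Lemma 2. The parameters satisfy $0.98<h<1$, $4.8<\lambda<5$ and $4.6<\xi<4.8$. The paths of $a_1$ and $a_3$ lie in the rectangle $|x|\le8.64$, $|y|\le3.52$.

**Crossing times.** Put $y_0=h+7\lambda/25$. By the definition of $\lambda$, we have $y_0=\lambda-\frac52-\kappa$.

The first edge of $a_1$ crosses the edge of $a_2$ at $(-\xi,-y_0)$. Agent $a_1$ passes this point at time $9-\lambda+\alpha_1$, and $a_2$ at time $9-y_0+\delta_2$.

The second edge of $a_3$ crosses the edge of $a_2$ at $(-\xi,y_0)$. Agent $a_2$ passes this point at time $9+y_0+\delta_2$, and $a_3$ at time $9+\lambda+\beta_3$.

This gives $s_1$ and $s_2$. Reflection in the origin gives $s_3$ and $s_4$.

**Parts 1 and 2.** Suppose $a_i$ and $a_{i+1}$ are less than 2 apart. The agent on the bent path is then within 2 of the vertical edge, so it is in the interior of its crossing edge. The other agent has $|y|<5.52$, so it is also in the interior of its edge. Both are thus moving at unit speed along the crossing lines.

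Their directions have inner product $7/25$, so each has component $4/5$ along the bisector. Their separation along the bisector is constantly $\frac45|s_i|$. Midway between the two passing times, this is their entire separation. If $|s_i|<5/2$, both agents are at that time within $5/4$ of the crossing point, and hence on those edges. So they collide exactly when $\frac45|s_i|<2\rho$.

The edges of $a_2$ and $a_4$ are $2\xi>9$ apart, so these agents never collide.

**Part 3.** Let $\sigma_1$ and $\sigma_3$ be the distances of $a_1$ and $a_3$ from their tips. Their vertical separation is

$$2h+\tfrac7{25}(\sigma_1+\sigma_3)=2-\tfrac7{25}(\theta-\sigma_1-\sigma_3).$$

At all times $\sigma_1+\sigma_3\ge\min(9,\gamma)$, so there is no collision when $\gamma\ge\theta$.

If $\gamma=0$, the agents occupy their tips together, at distance $2h$. If $0<\gamma<\theta$, consider the time midway between the two stays. One agent is leaving its tip and the other is approaching its own, with $\sigma_1=\sigma_3=\gamma/2$. They travel in opposite horizontal directions, so they have the same $x$-coordinate. Their distance is then $2-7(\theta-\gamma)/25$.

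**Overlap depth.** The coordinate bounds above show that an edge is within distance 2 of another edge or vertex in only two situations. Either the two intersect, or one contains $P$ and the other contains $-P$. In the second case the distance is $2h=2-7\theta/25$. ∎
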